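\documentclass[10pt]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,mdframed}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\fin}{f_{\mathrm{in}}}
\newcommand{\one}{\mathbf{1}}

\title{Generic local controllability of size histograms in the\\ coagulation-fragmentation equation with one scalar control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the reachable set of the coagulation-fragmentation equation when the only control is a bounded function of time multiplying the coagulation kernel. Fragmentation follows a power law with rate $x^\lambda$, $0<\lambda<1$. The kernel is continuous and positive, behaves like a nonsingular power law at small sizes, and grows more slowly than the fragmentation rate in each variable. Given any nonzero initial distribution and any finite partition of the size axis into intervals, we prove that the particle numbers in all the intervals are simultaneously locally exactly controllable around an open and dense set of admissible controls. The control bounds may be arbitrarily tight. The time horizon may be any number outside an exceptional set, which is finite or a sequence tending to zero. For every horizon, the reachable set is compact and has infinite Hausdorff dimension. At $\lambda=1$ it can be contained in a curve. The proof combines analytic continuation with a large-time formula for the number of particles above a given size, which shows that each size responds to a different value of a Laplace transform of the small particles.
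\end{abstract}

\section{Introduction}

Populations of particles that merge and break up, such as aerosols, flocs and polymers, are commonly modelled by the coagulation-fragmentation equation. If $f(t,x)$ is the number density of particles of size $x>0$ and the merging rate is multiplied by a factor $u(t)\geq0$, the equation is
\begin{equation}\label{eq:cf}
\partial_t f=u(t)\,\C f+\F f,\qquad f(0)=\fin,
\end{equation}
where
\begin{align*}
\C f(x)&=\frac12\int_0^xK(y,x-y)f(y)f(x-y)\,dy-f(x)\int_0^\infty K(x,y)f(y)\,dy,\\
\F f(x)&=-x^\lambda f(x)+(2+\nu)\,x^\nu\int_x^\infty y^{\lambda-1-\nu}f(y)\,dy.
\end{align*}
Here $K$ is the coagulation kernel. A particle of size $y$ breaks at rate $y^\lambda$, and its fragments have density $(2+\nu)x^\nu y^{-1-\nu}$ on $(0,y)$. A positive constant in front of the break-up rate can be absorbed in the unit of time. For the history and the analysis of the uncontrolled equation we refer to \cite{BLL}.

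\subsection{Motivations}

Practical actuators, such as temperature or the concentration of an additive, tend to affect all collisions at once. The quantity to be shaped, on the other hand, is a whole size distribution. Sartor \cite{Sartor} proposed \eqref{eq:cf} as a model of this situation and developed its optimal control theory. His simulations show that the scalar $u$ can markedly reduce the number of particles in one size window.

This raises the question of how much of the distribution a single actuator can prescribe. One could expect the answer to be ``the mean size and little else'', since $u$ does not distinguish between sizes. In one classical solvable case this is exactly what happens (Proposition~\ref{prop:one}). We show that for sublinear fragmentation the actuator can adjust arbitrarily many size windows independently.

\subsection{The controllability problem}

Fix $T>0$ and $0\leq u_{\min}<u_{\max}<\infty$. The admissible controls and the reachable set are
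\[
\U=\{u\in L^\infty(0,T): u_{\min}\leq u\leq u_{\max}\text{ a.e.}\},\qquad
\mathcal R_T=\{f_u(T):u\in\U\},
\]
where $f_u$ solves \eqref{eq:cf}. A partition $0=a_0<a_1<\dots<a_n<a_{n+1}=\infty$ defines the \emph{histogram}
\begin{equation}\label{eq:hist}
H_T(u)=\Bigl(\int_{a_i}^{a_{i+1}}f_u(T,x)\,dx\Bigr)_{0\leq i\leq n}\in\R^{n+1}.
\end{equation}
We ask whether $H_T(\U)$ has interior points for every $n$, and whether all histograms near $H_T(u)$ can be produced by small corrections of $u$.

\subsection{Contributions and related work}

\subsubsection{Related work}

The closest work is \cite{Sartor}. It proves existence and stability of optimal controls for \eqref{eq:cf} and, for bounded kernels, a minimum principle. It mentions reachable sets and controllability as future topics, in connection with size-dependent actuators. In chemical engineering, controllability of population balances is discussed in \cite{SR}, and the attainable values of two product characteristics of a shear-controlled coagulator are identified in \cite{BSMM}. Optimisation problems for linear models with fragmentation are treated in \cite{CGS,Das}. We know of no earlier theorem giving controllability of arbitrarily many observables of \eqref{eq:cf} with a scalar control.

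For bilinear systems, compactness obstructs exact controllability in the full state space \cite{BMS}. A natural substitute is controllability in finite-dimensional projections, developed for the Navier--Stokes equations by Agrachev and Sarychev \cite{AS}. Their method and its multiplicative variants, for example \cite{DPU}, use several controls of large amplitude and of both signs. Single-input results for the Schr\"odinger equation, such as \cite{CMSB}, use unitarity and a discrete non-resonant spectrum. These tools are not available for \eqref{eq:cf}.

We do borrow an idea of Agrachev, Kuksin, Sarychev and Shirikyan \cite{AKSS}: Sard's theorem and analyticity turn an open set of reachable projections at one time into surjectivity of a differential at all times outside a discrete set. The main task here is to produce that open set.

\subsubsection{Main contributions}

The first three results below hold under Assumptions~H of Section~\ref{sec:setting}.

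\begin{enumerate}
\item \textbf{Local controllability of histograms.} For every nonzero initial datum, every partition, and every $T$ outside a set that is finite or a sequence tending to zero, $H_T$ is a submersion on an open and dense subset of $\U$. Around each of these controls all nearby histograms are reached exactly, and they are also reached by switching finitely many times between $u_{\min}$ and $u_{\max}$ (Theorem~\ref{thm:main}).

\item \textbf{Dimension of the reachable set.} For an explicit infinite family of observables the same statement holds at every time. Hence the compact set $\mathcal R_T$ has infinite Hausdorff dimension for every $T>0$ (Theorem~\ref{thm:all}).

\item \textbf{A tail law.} For data with unbounded support and suitably weak controls, we compute to second order, as $T\to\infty$, the logarithm of the number of particles larger than $a$ (Theorem~\ref{thm:tail}).

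\item \textbf{Failure at the endpoint.} The first two results do not extend to $\lambda=1$ (Proposition~\ref{prop:one}).
\end{enumerate}

The mechanism is as follows. When coagulation is weak, almost all the mass turns into very small particles, which we call dust. A particle of size $a$ survives until time $t$ with probability $e^{-ta^\lambda}$. If it reaches size $a$ by absorbing a grain of size $y$ at time $t$, then it was smaller before, and its chance of having survived is larger by a factor close to $e^{tp(a)y}$, where
\[
p(a)=\lambda a^{\lambda-1}.
\]
The particles of size $a$ therefore record a Laplace transform of the dust at the point $p(a)$. The map $a\mapsto p(a)$ is injective when $\lambda<1$, and the control sets the scale of the dust. Running through $n$ well separated scales moves $n$ sizes independently.

The argument needs only moment bounds on the dust. In particular it does not use convergence to equilibrium, which is a delicate matter without detailed balance; see \cite{BT}.

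\section{The controlled equation}\label{sec:setting}

We first state the assumptions. We then show that the solution depends analytically on the control and on the horizon, and introduce observables that diagonalise fragmentation.

\subsection{Functional setting and standing assumptions}

The state space is $X=L^1((0,\infty),(1+x)\,dx)$. We write
\[
\langle\varphi,f\rangle=\int_0^\infty\varphi f\,dx,\qquad M_s=\langle x^s,f\rangle,\qquad
\Delta\varphi(x,y)=\varphi(x+y)-\varphi(x)-\varphi(y).
\]
Then $\C f=\C(f,f)$, where
\[
\langle\varphi,\C(f,g)\rangle=\frac12\iint K\,\Delta\varphi\,f(x)g(y)\,dx\,dy,
\]
and the formal adjoint of $\F$ is
\[
\F^*\varphi(x)=x^\lambda\Bigl((2+\nu)\int_0^1s^\nu\varphi(sx)\,ds-\varphi(x)\Bigr).
\]
The letters $c$ and $C$ denote positive constants that may change from line to line.

\begin{mdframed}
\begin{center}\textbf{Assumptions H}\end{center}
There are exponents $0\leq\beta\leq\alpha<\lambda$ and $0\leq\mu<\lambda$ for which the following hold. We set $h_s(x)=x^s$ for $x\leq1$ and $h_s(x)=x^\mu$ for $x\geq1$.
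\begin{enumerate}[label=\textbf{(H\arabic*)},leftmargin=3em]
\item $0<\lambda<1$ and $-1<\nu\leq0$.
\item $K$ is symmetric, continuous and strictly positive on $(0,\infty)^2$, and $K(x,y)\leq Ch_\alpha(x)h_\beta(y)$ for $y\leq x$.
\item $K(x,y)\geq c\,x^\alpha y^\beta$ for $y\leq x\leq1$.
\item $y^{-\beta}K(x,y)\to\kappa(x)>0$ as $y\to0$, locally uniformly in $x\in(0,\infty)$.
\end{enumerate}
\end{mdframed}

\begin{remark}
With $\alpha=\beta=0$, the assumptions cover every symmetric kernel that is continuous and positive on $[0,\infty)^2$ and obeys the growth condition of \cite{Sartor}, namely $K\leq C(1+x)^\mu(1+y)^\mu$ with $\mu<\lambda$. They also cover the homogeneous kernels $x^\alpha y^\beta+x^\beta y^\alpha$ with $0\leq\beta\leq\alpha<\lambda$, including those of homogeneity greater than one. They exclude kernels that are singular at the origin.
\end{remark}

The datum $\fin\in X$ is always nonnegative and nonzero. Dividing $f$ by its mass and multiplying $K$ by the same number, we assume $\langle x,\fin\rangle=1$. Three exponents occur throughout:
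\[
m=\frac{2+\nu}{\lambda}>1,\qquad d=1+\lambda-\alpha-\beta>0,\qquad \vartheta=\lambda-\alpha\in(0,1).
\]

\subsection{Well-posedness and analytic dependence}

Fix $\mu'\in(\mu,\lambda)$, and put $\theta=\mu'/\lambda$ and $Y=L^1((0,\infty),(1+x)^{1+\mu'}dx)$. The fragmentation semigroup is given by the formula of McGrady and Ziff \cite{MZ,BLL}:
\begin{equation}\label{eq:S}
S(t)g(x)=e^{-tx^\lambda}\Bigl(g(x)+(2+\nu)\,t\,x^\nu\int_x^\infty y^{\lambda-1-\nu}\,{}_1F_1\bigl(1-m;2;-t(y^\lambda-x^\lambda)\bigr)g(y)\,dy\Bigr).
\end{equation}
To check it for data of bounded support, regard $x^{-\nu}g$ as a function of $\xi=x^\lambda$ and let $I$ denote integration over $(\xi,\infty)$. Then $\F=-\xi+mI$, formula \eqref{eq:S} reads $S(t)=e^{-t\xi}(1+tI)^m$, and $S'=\F S$ follows from $Ie^{-t\xi}(1+tI)=e^{-t\xi}I$.

\begin{lemma}\label{lem:S}
The map $t\mapsto S(t)\in\mathcal L(X,Y)$ is holomorphic in the sector $|\arg t|<\pi/4$. On bounded parts of this sector, $\|S(t)\|_{X\to X}\leq C$ and $\|S(t)\|_{X\to Y}\leq C|t|^{-\theta}$.
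\end{lemma}

\begin{proof}
In the sector, $|{}_1F_1(1-m;2;-z)|\leq C(1+|z|)^{m-1}$ by \cite[(13.7.2)]{DLMF}. Let $0\leq s\leq1+\mu'$. It follows that $\langle x^s,|S(t)g|\rangle$ is at most the integral of $|g(y)|$ against
\[
y^se^{-|t|y^\lambda/2}+C|t|\,y^{\lambda-1-\nu}(1+|t|y^\lambda)^{m-1}\min\{y,|t|^{-1/\lambda}\}^{s+\nu+1}.
\]
This weight is at most $Cy^s$ if $|t|y^\lambda\leq1$, and at most $Cy|t|^{(1-s)/\lambda}$ otherwise. The choices $s=0,1,1+\mu'$ give the two bounds. The kernel in \eqref{eq:S} is holomorphic in $t$, so holomorphy of $S$ follows from the theorems of Fubini and Morera.
\end{proof}

Let $E_T$ be the Banach space of continuous maps $f\colon(0,T]\to Y$ with finite norm $\sup_t|f|_t$, where $|f|_t=\|f(t)\|_X+t^\theta\|f(t)\|_Y$. A \emph{solution} of \eqref{eq:cf} is an element of $E_T$ such that
\begin{equation}\label{eq:mild}
f=S(\cdot)\fin+\mathcal B_u(f,f),\qquad
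\mathcal B_u(f,g)(t)=\int_0^tS(t-s)\,u(s)\,\C(f(s),g(s))\,ds.
\end{equation}
We construct it by the usual truncation \cite{Stewart}, which also yields the solutions considered in \cite{Sartor}.

\begin{proposition}\label{prop:wp}
Under Assumptions~H, every nonnegative $u\in L^\infty(0,T)$ determines a unique solution $f_u$. It has the following properties.
\begin{enumerate}[label=(\roman*)]
\item It is the limit in $E_T$, as $N\to\infty$, of the solutions with kernel $K\one_{\{x+y\leq N\}}$ and datum $\fin\one_{(0,N)}$. It is nonnegative, $M_1=1$, and $M_0(t)\leq C(1+t)^{1/\lambda}$ with $C$ independent of $u$ and $T$.
\item If $|\varphi|+|\F^*\varphi|\leq C(1+x)$, then $\langle\varphi,f_u\rangle$ is absolutely continuous, with derivative $\langle\F^*\varphi,f_u\rangle+u\langle\varphi,\C f_u\rangle$.
\item If $u_l\geq0$ and $u_l\to u$ weakly-$*$ in $L^\infty(0,T)$, then $f_{u_l}(T)\to f_u(T)$ in $X$.
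\item The map $(T,v)\mapsto f_{v(\cdot/T)}(T)\in X$ extends real-analytically to a neighbourhood of the set $\{T>0,\ v\geq0\}$ in $\R\times L^\infty(0,1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $|K|_*=\sup|K(x,y)|(1+x)^{-\mu'}(1+y)^{-\mu'}$. Then
\[
\|\C(f,g)\|_X\leq C|K|_*\bigl(\|f\|_X\|g\|_Y+\|f\|_Y\|g\|_X\bigr).
\]
Lemma~\ref{lem:S} and the inequality $t^\theta\leq s^\theta+(t-s)^\theta$ give
\begin{equation}\label{eq:volterra}
|\mathcal B_u(f,g)|_t\leq C|K|_*\|u\|_\infty\int_0^t\bigl(s^{-\theta}+(t-s)^{-\theta}\bigr)\bigl(\|f(s)\|_X|g|_s+|f|_s\|g(s)\|_X\bigr)ds.
\end{equation}
Moreover, by H\"older's inequality,
\begin{equation}\label{eq:weight}
\sup_{t\leq T}\int_0^t\bigl(s^{-\theta}+(t-s)^{-\theta}\bigr)e^{-\omega(t-s)}ds\longrightarrow0\qquad\text{as }\omega\to\infty.
\end{equation}
Linear integral inequalities with this kernel can therefore be closed in the equivalent norm $\sup_te^{-\omega t}|f|_t$. In particular, solutions are unique.

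\textbf{Existence.} The truncated problem is an ordinary differential equation in $L^1(0,N)$ with bounded linear and quadratic terms. Its solution conserves mass, and it is nonnegative, as one sees by placing the loss terms in an integrating factor. It also satisfies
\begin{equation}\label{eq:M0}
M_0'\leq\frac{M_\lambda}{1+\nu}\leq\frac{M_0^{1-\lambda}}{1+\nu}.
\end{equation}
Hence it is global and bounded in $X$ on $[0,T]$, uniformly in $N$. By \eqref{eq:volterra} and \eqref{eq:weight}, the truncated solutions are bounded in $E_T$. Since $\mu'>\mu$, we have $|K\one_{\{x+y>N\}}|_*\to0$, and the same estimates show that they form a Cauchy sequence. Passing to the limit proves (i) and (ii), and \eqref{eq:M0} remains valid.

\textbf{Weak continuity.} The $f_{u_l}$ are bounded in $E_T$, and
\[
f_{u_l}-f_u=\mathcal B_{u_l-u}(f_u,f_u)+\mathcal B_{u_l}(f_{u_l}+f_u,f_{u_l}-f_u).
\]
For each $t$, the first term tends to zero in $Y$, because $s\mapsto S(t-s)\C f_u(s)$ is Bochner integrable in $Y$. By Fatou's lemma, the bounded function $D(t)=\limsup_l|f_{u_l}-f_u|_t$ satisfies $D(t)\leq C\int_0^t(s^{-\theta}+(t-s)^{-\theta})D(s)\,ds$. It vanishes by \eqref{eq:weight}.

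\textbf{Analyticity.} After rescaling time, \eqref{eq:mild} becomes the equation
\[
f(t)=S(Tt)\fin+T\int_0^tS(T(t-s))\,v(s)\,\C(f(s),f(s))\,ds
\]
in $E_1$. The bounds of Lemma~\ref{lem:S} are locally uniform for complex $T$ with $|\arg T|<\pi/4$. By Cauchy's estimates, the right-hand side is thus an analytic $E_1$-valued function of $(T,v,f)$. At a solution with real $T$, its derivative in $f$ has norm less than one in the weighted norm, for $\omega$ large. The analytic implicit function theorem and uniqueness give (iv).
\end{proof}

\subsection{Eigenfunctions of the adjoint fragmentation operator}

For $a>0$, let
\[
e_a(x)=x\bigl(1-(a/x)^\lambda\bigr)_+^{m-1}.
\]
Since $y^\nu e_a(y)=y^{\lambda-1}(y^\lambda-a^\lambda)_+^{m-1}$, a direct integration gives $\F^*e_a=-a^\lambda e_a$. This is the dual form of the structure behind \eqref{eq:S}. For a solution $f$ we set
\[
k(t,a)=\langle e_a,f(t)\rangle,\qquad G(t,a)=\int_a^\infty f(t,x)\,dx,\qquad \rho(t,a)=\int_0^axf(t,x)\,dx.
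\]
The function $k$ takes values in $[0,1]$ and is nonincreasing in $a$. By Proposition~\ref{prop:wp}(ii),
\begin{equation}\label{eq:k}
\partial_tk(t,a)=-a^\lambda k(t,a)+u(t)B(t,a),\qquad B(t,a)=\frac12\iint K\,\Delta e_a\,f(t,x)f(t,y)\,dx\,dy.
\end{equation}
The ratio $e_a(x)/x$ is zero on $(0,a]$ and strictly increasing on $[a,\infty)$. Thus $\Delta e_a(x,y)$ is positive for $x+y>a$ and zero otherwise.

\begin{lemma}\label{lem:k}
Let $0\leq s<t$ and $a>0$.
\begin{enumerate}[label=(\roman*)]
\item We have $k(t,a)\geq e^{-(t-s)a^\lambda}k(s,a)$, with equality if $u=0$ on $(s,t)$.
\item If $u=0$ on $(s,t)$ and $0<\gamma<1$, then $\int_a^\infty xf(t,x)\,dx\leq(\gamma/2)^{1-m}e^{-(1-\gamma/2)(t-s)a^\lambda}$.
\item If $u=1$ on $(0,1)$, then $f(1)$ has unbounded support.
\end{enumerate}
Statements (i) and (ii) also hold for the truncated problems.
\end{lemma}

\begin{proof}
Part (i) follows from \eqref{eq:k}. For (ii), define $b$ by $b^\lambda=(1-\gamma/2)a^\lambda$ and use $e_b(x)\geq(\gamma/2)^{m-1}x$ for $x\geq a$.

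For (iii), let $\ell(t)=\sup\{a:k(t,a)>0\}$, which is the upper end of the support of $f(t)$. It is positive and, by (i), nondecreasing. If $a<2\ell(s)$, then $B(t,a)>0$ for all $t\geq s$, so $k(t,a)>0$ for $s<t\leq1$. Hence $\ell(t)\geq2\ell(s)$ whenever $s<t\leq1$, and $\ell(1)=\infty$.
\end{proof}

\section{Large-time behaviour under weak controls}

In this section the horizon $T$ tends to infinity and the control is small. We consider controls such that
\begin{equation}\label{eq:weak}
u=0\ \text{ on }(0,\sigma T),\qquad 0\leq u(t)\leq\Bigl(\frac{z_*}{Pt}\Bigr)^d\ \text{ on }(\sigma T,T),
\end{equation}
where $z_*$ is the constant of Lemma~\ref{lem:exp} below. The effect of the dust is summarised by the function
\begin{equation}\label{eq:Psi}
\Psi_u(p)=\int_0^Tu(t)\int_0^{T^{-1/2}}y^\beta\bigl(e^{tpy}-1\bigr)f_u(t,y)\,dy\,dt.
\end{equation}

\begin{mdframed}
\begin{theorem}[Tail law]\label{thm:tail}
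Let Assumptions~H hold and let $\fin$ have unbounded support. Fix $a>0$, $\sigma\in(0,1)$ and $P\geq\max\{1,(a/2)^{\lambda-1}\}$. As $T\to\infty$,
\[
\log G(T,a)=-Ta^\lambda+\kappa(a)\,\Psi_u\bigl(\lambda a^{\lambda-1}\bigr)+o\bigl(T^{1-\vartheta}\bigr),
\]
uniformly over the controls satisfying \eqref{eq:weak}. The same formula holds for $\log k(T,a)$.
\end{theorem}
\end{mdframed}

In Section~\ref{sec:dust} we bound the size of the dust from above and from below. The upper bound is used in Section~\ref{sec:tail} to reduce \eqref{eq:k} to linear inequalities with a comparison principle. The lower bound will show, in Section~\ref{sec:control}, that $\Psi_u$ can have order $T^{1-\vartheta}$.

\subsection{The size of the dust}\label{sec:dust}

For $P\geq1$ and $0<\gamma<1$, we use the increasing concave function
\[
\psi(x)=\min\{Px,\ (1-\gamma)x^\lambda\}.
\]

\begin{lemma}\label{lem:exp}
There is $z_*\in(0,1)$, depending only on $K$, $\lambda$ and $\nu$, with the following property. For all $P\geq1$ and $\gamma\in(0,1)$ there is $t_*$, independent of the datum of unit mass, such that if $t_*\leq t_1<t_2$, $u=0$ on $(0,t_1)$ and $0\leq u(t)\leq(z_*/(Pt))^d$ on $(t_1,t_2)$, then
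\begin{equation}\label{eq:exp}
\int_0^\infty xe^{t\psi(x)}f(t,x)\,dx\leq3\qquad\text{for }t_1\leq t\leq t_2.
\end{equation}
\end{lemma}

\begin{proof}
By Fatou's lemma it suffices to treat the truncated solutions, which have bounded support and mass at most one. Put $w=e^{t\psi}-1$ and $Z(t)=\langle xw,f(t)\rangle$. We show that $Z\leq2$. By Lemma~\ref{lem:k}(ii),
\[
Z(t_1)=\int_0^\infty t_1\psi'(a)e^{t_1\psi(a)}\int_a^\infty xf(t_1,x)\,dx\,da\leq C_\gamma Pt_1\int_0^\infty e^{-\gamma t_1a^\lambda/2}da=C_\gamma'Pt_1^{1-1/\lambda}.
\]
Since $\lambda<1$, this is at most $1$ if $t_*$ is large.

\textbf{Fragmentation.} For $0<s<1$ we have $\psi(sx)\leq s^\lambda\psi(x)$. Therefore
\[
\F^*(xw)\leq-x^{1+\lambda}e^{t\psi}\chi(t\psi),\qquad
\chi(\tau)=(2+\nu)\int_0^1s^{1+\nu}\bigl(1-e^{-(1-s^\lambda)\tau}\bigr)ds.
\]
The function $\chi$ increases from $0$ to $1$.

\textbf{Coagulation.} By symmetry and the subadditivity of $\psi$, the contribution of coagulation to $Z'$ is at most
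\[
u\iint K(x,y)\,xe^{t\psi(x)}w(y)f(x)f(y)\,dx\,dy.
\]
Let $y_*=1/(Pt)\leq1$ and $s\in\{\alpha,\beta\}$. For $y\leq y_*$ we have $h_s(y)w(y)\leq2y_*^{s-1}y$. For $y\geq y_*$ we have $h_s(y)\leq y_*^{s-1}y$. Hence $\langle h_sw,f\rangle\leq(2+Z)y_*^{s-1}$. Using (H2) and $u\leq z_*^dy_*^d$, we obtain, as long as $Z\leq3$,
\[
Z'\leq\langle xe^{t\psi}R,f\rangle,\qquad
R=\psi-x^\lambda\chi(t\psi)+C_0z_*^d\bigl(h_\alpha y_*^{\lambda-\alpha}+h_\beta y_*^{\lambda-\beta}\bigr),
\]
where $C_0$ depends only on $K$.

\textbf{The sign of $R$.} Put $c_0=\chi(1)/2$ and $\varepsilon=c_0/24$, and fix $z_*$ with $2C_0z_*^d\leq\varepsilon$. The last term of $R$ is then at most $\varepsilon\max\{x,y_*\}^\lambda$. Choose $x_1\in(0,1)$ such that $\psi(x)=Px\leq\varepsilon x^\lambda$ on $(0,x_1]$, and take $t_*$ so large that $y_*<x_1$.

For $x\leq y_*$ we have $R\leq2\varepsilon y_*^\lambda$. For $y_*<x\leq x_1$ we have $t\psi\geq1$, so $R\leq(2\varepsilon-2c_0)x^\lambda\leq-c_0y_*^\lambda$. Uniformly for $x>x_1$, as $t\to\infty$,
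\[
R\leq x^\lambda\bigl(1-\gamma-\chi(t\psi(x_1))+o(1)\bigr)=x^\lambda(-\gamma+o(1)),
\]
so again $R\leq-c_0y_*^\lambda$ if $t_*$ is large. Sizes below $y_*$ contribute at most $e-1$ to $Z$. Thus
\[
Z'\leq y_*^\lambda\bigl(2e\varepsilon-c_0(Z-e+1)\bigr).
\]
The right-hand side is negative for $2\leq Z\leq3$, so $Z$ never exceeds $2$.
\end{proof}

The next lemma says that coagulation keeps the mass away from sizes much smaller than $u^{1/d}$. Its proof is a moment argument of the kind used to establish gelation; compare \cite{EMP}.

\begin{lemma}\label{lem:lower}
There is $C$ such that, for every bounded $u\geq0$, every $t\geq1$ and every $y\in(0,1]$,
\[
\int_0^tu(s)\rho(s,y)^2\,ds\leq Cty^d.
\]
\end{lemma}

\begin{proof}
Let $\varphi(x)=x^{1-\lambda}$. Then $\F^*\varphi=x/(m-1)$ and $-\Delta\varphi(x,x')\geq c\min\{x,x'\}^{1-\lambda}$. Proposition~\ref{prop:wp}(ii) gives
\[
\frac12\int_0^tu\iint K|\Delta\varphi|\,f(x)f(x')\,dx\,dx'\,ds\leq\langle\varphi,\fin\rangle+\frac t{m-1}\leq Ct.
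\]
For $i\geq0$, let $\rho_i$ be the mass in $J_i=(2^{-i-1}y,2^{-i}y]$. By (H3), $K|\Delta\varphi|\geq c(2^{-i}y)^{-d}xx'$ on $J_i\times J_i$. The double integral is therefore at least $cy^{-d}\sum_i2^{id}\rho_i^2$. Since $d>0$, the Cauchy--Schwarz inequality bounds this from below by $cy^{-d}(\sum_i\rho_i)^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tail}}\label{sec:tail}

We choose $\eta>0$ small, then $\gamma\in(0,1/2]$ small in terms of $\eta$, and then $T$ large. At the end we let $\eta\to0$. We require $6\eta\leq a$ and $P\eta^{1-\lambda}\leq1/2$, so that
\[
\psi(y)=Py\ \text{ for }y\leq\eta,\qquad\psi(x)=(1-\gamma)x^\lambda\ \text{ for }x\geq a/2.
\]
Throughout, $t\in[\sigma T,T]$. For large $T$ the bound \eqref{eq:exp} holds on this interval. Together with Lemma~\ref{lem:k}(i), it gives
\begin{equation}\label{eq:crude}
k(0,a)\,e^{-tb^\lambda}\leq k(t,b)\leq3e^{-t(1-\gamma)b^\lambda}\qquad\text{for }a/2\leq b\leq a.
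\end{equation}
Here $k(0,a)>0$, because $\fin$ has unbounded support.

\textbf{Step 1: the transform of the dust.} Let
\[
\phi(t,p)=\int_0^\eta y^\beta(e^{tpy}-1)f(t,y)\,dy,\qquad0\leq p\leq P':=\tfrac12(1+\lambda)P.
\]
By \eqref{eq:exp}, $0\leq\partial_p\phi\leq3t\sup_{y>0}y^\beta e^{-t(P-P')y}$. Since $\phi(t,0)=0$ and $1-\beta-d=-\vartheta$, we get
\begin{equation}\label{eq:phi}
\phi(t,p)+\partial_p\phi(t,p)\leq Ct^{1-\beta},\qquad\int_0^Tu(t)t^{1-\beta}dt\leq CT^{1-\vartheta},
\end{equation}
with $C$ independent of $\eta$ and $\gamma$. Sizes $y>T^{-1/2}$ contribute at most $3T^{1/2}e^{-(P-P')\sigma\sqrt T}$ to $\phi$. Hence
\begin{equation}\label{eq:cut}
\int_{\sigma T}^Tu(t)\phi(t,p)\,dt=\Psi_u(p)+o(1).
\end{equation}

\textbf{Step 2: only the absorption of dust matters.} Let $b\in[a-\eta,a]$. Since $0\leq x-e_b(x)\leq Cx^{1-\lambda}$, we have $\Delta e_b\leq C(x^{1-\lambda}+y^{1-\lambda})$. As $\mu<\lambda$, it follows that
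\begin{equation}\label{eq:rough}
(1+K)\Delta e_b\leq C(1+x)(1+y).
\end{equation}
Only pairs with $x+y>b$ contribute to $B(t,b)$. If in addition $x,y>\eta$, then concavity and $\lambda(a/2)^{\lambda-1}\leq\lambda P$ give
\[
\psi(x)+\psi(y)\geq\psi(\eta)+\psi(b-\eta)\geq b^\lambda+(1-\lambda)P\eta-\gamma a^\lambda.
\]
If $x>b+\eta$, then $\psi(x)\geq(1-\gamma)(b+\eta)^\lambda$. For small $\gamma$, both lower bounds exceed $b^\lambda$ by a positive constant. By \eqref{eq:exp}, \eqref{eq:rough} and the bound on $M_0$, these two kinds of pairs contribute at most $Ct^{1/\lambda}e^{-t(b^\lambda+c)}$. By \eqref{eq:crude}, this is exponentially small compared with $k(t,b)$.

Up to symmetry, the remaining pairs satisfy $y\leq\eta$ and $|x-b|\leq\eta$. For them, $\Delta e_b=e_b(x+y)-e_b(x)\geq0$ and $\kappa^-y^\beta\leq K(x,y)\leq\kappa^+y^\beta$, where $\kappa^-$ and $\kappa^+$ are the infimum and the supremum of $y^{-\beta}K(x,y)$ over $|x-a|\leq2\eta$, $y\leq\eta$. By (H4) and the continuity of $K$, both tend to $\kappa(a)$ as $\eta\to0$.

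After replacing $K$ by $\kappa^\pm y^\beta$, we may extend the integration to all $x$. Indeed, the integrand vanishes for $x\leq b-\eta$, and the part $x>b+\eta$ is again negligible by \eqref{eq:rough}. For some $c>0$ and all large $T$ we conclude that
\begin{equation}\label{eq:B}
\kappa^-\mathcal J-e^{-ct}k(t,b)\leq B(t,b)\leq\kappa^+\mathcal J+e^{-ct}k(t,b),
\end{equation}
where
\[
\mathcal J=\int_0^\eta y^\beta f(t,y)\bigl[\langle e_b(\cdot+y),f(t)\rangle-k(t,b)\bigr]dy.
\]

\textbf{Step 3: closed inequalities for $k$.} Let $x>b'\geq a/2$, $s\geq0$ and $\xi=(b'+s)/(x+s)$. Then
\[
\frac d{ds}\log e_{b'+s}(x+s)=\frac1{x+s}-(m-1)\frac{\lambda\xi^{\lambda-1}(1-\xi)}{(x+s)(1-\xi^\lambda)}.
\]
Since $1-\xi^\lambda\geq\lambda(1-\xi)$ and $\xi^{\lambda-1}\leq1/\xi$, the modulus of this derivative is at most $L:=2m/a$. Taking $b'=b-y$, we find
\[
e^{-Ly}e_{b-y}(x)\leq e_b(x+y)\leq e^{Ly}e_{b-y}(x)\qquad(x>0,\ 0<y\leq\eta).
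\]
Define the linear operators
\[
\mathcal L^\pm_tg(b)=(-b^\lambda\pm e^{-ct})g(b)+u(t)\kappa^\pm\int_0^\eta y^\beta f(t,y)\bigl[e^{\pm Ly}g(b-y)-g(b)\bigr]dy.
\]
As $u\leq1$, equations \eqref{eq:k} and \eqref{eq:B} give
\begin{equation}\label{eq:closed}
\mathcal L_t^-k\leq\partial_tk\leq\mathcal L^+_tk\qquad\text{for }b\in[a-\eta,a].
\end{equation}

\textbf{Step 4: barriers.} Set $p^\pm=\lambda(a\mp3\eta)^{\lambda-1}$, so that $0<p^-<p^+\leq\lambda P$. For $b\in[a-2\eta,a]$,
\begin{equation}\label{eq:slopes}
-a^\lambda+p^-(a-b)\leq-b^\lambda\leq-a^\lambda+p^+(a-b).
\end{equation}
On the strip $[a-2\eta,a-\eta]$, both inequalities hold with a margin $c_1>0$ that does not depend on $\gamma$. With $A^+=1$ and $A^-=k(0,a)$, let
\begin{align*}
k^\pm(t,b)&=A^\pm\exp\bigl(-ta^\lambda+tp^\pm(a-b)+\Gamma^\pm(t)\bigr),\\
\Gamma^\pm(t)&=\int_{\sigma T}^t\bigl[\pm e^{-cs}+u(s)\kappa^\pm\phi(s,p^\pm\pm L/s)\bigr]ds.
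\end{align*}
For large $T$ we have $p^\pm\pm L/s\in[0,P']$, so $|\Gamma^\pm|\leq CT^{1-\vartheta}=o(T)$ by \eqref{eq:phi}.

Direct substitution gives $\mathcal L_t^\pm k^\pm=(-b^\lambda+(\Gamma^\pm)')k^\pm$. By \eqref{eq:slopes}, therefore, $\partial_tk^+\geq\mathcal L_t^+k^+$ and $\partial_tk^-\leq\mathcal L_t^-k^-$. The inequalities
\begin{equation}\label{eq:order}
k^-\leq k\leq k^+
\end{equation}
hold at $t=\sigma T$, where $k(t,b)=e^{-tb^\lambda}k(0,b)$. By \eqref{eq:crude}, they also hold on the strip for all $t\in[\sigma T,T]$, provided that $\gamma a^\lambda<c_1/2$ and $T$ is large.

Let $D(t)$ be the supremum of $(k-k^+)_+$ over $b\in[a-\eta,a]$. For such $b$ and $y\leq\eta$, we have $(k-k^+)(t,b-y)\leq D(t)$. Wherever $k>k^+$, it follows from \eqref{eq:closed} that $\partial_t(k-k^+)\leq C_TD(t)$, with a finite constant $C_T$. Hence $D(t)\leq C_T\int_{\sigma T}^tD$, and $D=0$. The same reasoning applies to $k^--k$. This proves \eqref{eq:order} on $[\sigma T,T]\times[a-\eta,a]$.

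\textbf{Step 5: conclusion.} By \eqref{eq:phi} and \eqref{eq:cut},
\[
\bigl|\Gamma^\pm(T)-\kappa(a)\Psi_u(p(a))\bigr|\leq C\bigl(|\kappa^\pm-\kappa(a)|+|p^\pm-p(a)|\bigr)T^{1-\vartheta}+o(T^{1-\vartheta}),
\]
with $C$ independent of $\eta$. We use \eqref{eq:order} at $t=T$ and let $T\to\infty$, then $\eta\to0$. This gives the stated expansion for both $\log k(T,a)$ and $\log k(T,a-1/T)$. Finally,
\[
G(T,a)\leq\frac{k(T,a-1/T)}{e_{a-1/T}(a)}\leq CT^{m-1}k(T,a-1/T),\qquad
k(T,a)\leq(a+1)G(T,a)+3e^{-T(1-\gamma)(a+1)^\lambda}.
\]
For small $\gamma$, the last term is $o(k(T,a))$ by \eqref{eq:crude}. Since $\log T=o(T^{1-\vartheta})$, the expansion holds for $\log G(T,a)$ as well. No constant above depends on the choice of $u$ in \eqref{eq:weak}.\qed

\section{Controllability}\label{sec:control}

Let $\varphi_1,\dots,\varphi_N\in X^*$. We call a control $u\geq0$ \emph{regular} for these observables if the differential at $u$ of the map
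\[
L^\infty(0,T)\ni u\longmapsto\bigl(\langle\varphi_i,f_u(T)\rangle\bigr)_{1\leq i\leq N}\in\R^N
\]
is onto. The differential exists by Proposition~\ref{prop:wp}(iv). Open sets, dense sets and interior points of $\U$ refer to the $L^\infty$ norm.

\begin{mdframed}
\begin{theorem}[Local controllability of histograms]\label{thm:main}
Let Assumptions~H hold, let $\fin\in X$ be nonnegative and nonzero, and fix $0<a_1<\dots<a_n$. There is a set $\mathcal Z\subset(0,\infty)$, either finite or a sequence tending to zero, such that the following holds for every $T\notin\mathcal Z$ and all bounds $0\leq u_{\min}<u_{\max}<\infty$.

The interior points of $\U$ that are regular for the histogram \eqref{eq:hist} form an open and dense subset of $\U$. For each such control $u$ there are $\delta,C,N>0$ such that every $h\in\R^{n+1}$ with $|h-H_T(u)|<\delta$ satisfies:
\begin{enumerate}[label=(\roman*)]
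\item $h=H_T(u')$ for some $u'\in\U$ with $\|u'-u\|_\infty\leq C|h-H_T(u)|$;
\item $h=H_T(u'')$ for some $u''$ that takes only the values $u_{\min}$ and $u_{\max}$ and switches at most $N$ times.
\end{enumerate}
\end{theorem}
\end{mdframed}

\begin{mdframed}
\begin{theorem}[The reachable set at every time]\label{thm:all}
Under the same assumptions, the conclusions of Theorem~\ref{thm:main} hold for every $T>0$ when the histogram is replaced by $(\langle e_{a_i},f_u(T)\rangle)_{1\leq i\leq n}\in\R^n$. For every $T>0$, the set $\mathcal R_T$ is compact in $X$ and has infinite Hausdorff dimension.
\end{theorem}
\end{mdframed}

In particular, no family of distributions that depends in a locally Lipschitz way on finitely many parameters contains $\mathcal R_T$. This is false at $\lambda=1$, for the model of Aizenman and Bak \cite{AB}. The following computation is classical when $u$ is constant; see \cite{MM}.

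\begin{proposition}\label{prop:one}
Let $\lambda=1$, $\nu=0$, $K\equiv1$ and $\fin(x)=e^{-x}$. For every bounded $u\geq0$, the solution stays on the curve $\{g^2e^{-gx}:g>0\}$.
\end{proposition}

\begin{proof}
For $f=g^2e^{-gx}$ one finds $\F f=(2g-g^2x)e^{-gx}=\partial_gf$ and $\C f=-\frac12g^2\partial_gf$. Thus $f$ solves \eqref{eq:cf} if $g'=1-\frac12ug^2$ and $g(0)=1$, and this $g$ is global and positive. The uniqueness argument of Proposition~\ref{prop:wp} applies unchanged at $\lambda=1$.
\end{proof}

We prove the two theorems in two stages. In Section~\ref{sec:large} we ignore the constraint $u\in\U$ and find a regular control on every sufficiently long interval. In Section~\ref{sec:cont} analyticity restores the constraint and the prescribed horizon.

\subsection{Regular controls in large time}\label{sec:large}

We use the Poincar\'e--Miranda theorem \cite{Kulpa} in the following form. Let $\Theta\colon[0,1]^N\to\R^N$ be continuous. Suppose that, for each $l$, we have $\Theta_l\leq s_l$ on the face $r_l=0$ and $\Theta_l\geq s_l'$ on the face $r_l=1$, where $s_l<s_l'$. Then the image of $\Theta$ contains $\prod_l[s_l,s_l']$.

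\begin{proposition}\label{prop:large}
Under the assumptions of Theorem~\ref{thm:main}, for every sufficiently large $T$ there is a nonnegative control on $(0,T)$ that is regular for the histogram. There is also one that is regular for $e_{a_1},\dots,e_{a_n}$.
\end{proposition}

\begin{proof}
We first apply $u=1$ for one unit of time and reset the clock. By Lemma~\ref{lem:k}(iii), we may thus assume that $\fin$ has unbounded support. The histogram is an invertible linear function of
\[
\bigl(M_0(T),G(T,a_1),\dots,G(T,a_n)\bigr),
\]
so we work with these quantities. Put $P=\max\{1,(a_1/2)^{\lambda-1}\}$, $p_i=\lambda a_i^{\lambda-1}$ and $\Lambda=T^{1-\vartheta}$.

\textbf{Step 1: a family of controls.} Let $\zeta\in(0,1/4]$ be a small parameter with $\zeta^2\leq z_*/P$. In this proof, constants are independent of $\zeta$ and $T$, and the symbol $o(\cdot)$ refers to $T\to\infty$ with $\zeta$ fixed. For $1\leq j\leq n$, define $z_j$ and $\sigma_j$ by
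\[
z_j=\zeta^{2(n+1-j)},\qquad z_j^\vartheta\sigma_j^{1-\vartheta}=\zeta^{j^2+2n}.
\]
Then $z_j\leq\zeta^2$, $\sigma_1\leq\zeta$ and $\sigma_{j+1}\leq\zeta\sigma_j$. The purpose of this choice is the identity
\begin{equation}\label{eq:scales}
z_j^{\vartheta+l}\sigma_j^{1-\vartheta}=\zeta^{(j-l)^2}\varepsilon_l,\qquad\varepsilon_l:=\zeta^{2n+2l(n+1)-l^2}.
\end{equation}
Note that $\varepsilon_1\geq\dots\geq\varepsilon_n$. Fix $1<q<q'<1/\lambda$ and let $I_j=(\sigma_jT,2\sigma_jT)$. For $r=(r_0,\dots,r_n)\in[0,1]^{n+1}$, set
\[
u_r(t)=r_0T^{-qd}\one_{(2\zeta T,T)}(t)+\sum_{j=1}^nr_j\Bigl(\frac{z_j}t\Bigr)^d\one_{I_j}(t).
\]
The $n+1$ intervals are disjoint, and $u_r=0$ on each $(\sigma_jT/2,\sigma_jT)$. For large $T$, all these controls satisfy \eqref{eq:weak} with $\sigma=\sigma_n$. The estimates below are uniform in $r$.

By \eqref{eq:phi}, the interval $(2\zeta T,T)$ contributes at most $CT^{2-\beta-qd}=o(\Lambda)$ to $\Psi_{u_r}(p_i)$. Expanding the exponential on the other intervals, we get
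\begin{equation}\label{eq:series}
\Psi_{u_r}(p_i)=\sum_{l\geq1}p_i^l\sum_{j=1}^nA_{lj}+o(\Lambda),\qquad
A_{lj}=\frac1{l!}\int_{I_j}u_r(t)\,t^l\int_0^{T^{-1/2}}y^{\beta+l}f(t,y)\,dy\,dt.
\end{equation}

\textbf{Step 2: upper bounds.} Apply Lemma~\ref{lem:exp} to the solution restarted at time $\sigma_jT/2$, with $z_*/z_j$ in place of $P$ and with $\gamma=1/2$. For $t\in I_j$, the restarted time lies between $t/2$ and $t$. For large $T$ we obtain
\[
\int_0^{T^{-1/2}}y\,e^{y/y_j}f(t,y)\,dy\leq3,\qquad y_j=\frac{2z_j}{z_*t},\quad t\in I_j.
\]
Since $s^{\beta+l-1}\leq l!\,e^s$ for $s>0$, the inner integral in $A_{lj}$ is at most $3\,l!\,y_j^{\beta+l-1}$. Using $d+\beta-1=\vartheta$, we find
\begin{equation}\label{eq:Aup}
0\leq A_{lj}\leq r_j(6/z_*)^l\,z_j^{\vartheta+l}\sigma_j^{1-\vartheta}\Lambda\qquad\text{for all }l\geq1.
\end{equation}
By \eqref{eq:scales}, $A_{lj}\leq C\zeta\varepsilon_l\Lambda$ whenever $l\leq n$ and $j\neq l$. For $l>n$ we have $A_{lj}\leq(6/z_*)^l\zeta^{2(l-n)}\varepsilon_n\Lambda$. If $\zeta$ is small, the terms with $l>n$ in \eqref{eq:series} therefore add up to at most $C\zeta^2\varepsilon_n\Lambda$.

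\textbf{Step 3: lower bounds.} Let $1\leq l\leq n$ and $r_l=1$. Then $u_r\geq(z_l/(2\sigma_lT))^d$ on $I_l$. By Lemma~\ref{lem:lower}, the mean of $\rho(\cdot,y)^2$ over $I_l$ is at most $C(y\sigma_lT/z_l)^d$. Take $y=cz_l/(\sigma_lT)$, with $c$ so small that the mean of $\rho(\cdot,y)$ is at most $1/4$. By \eqref{eq:exp}, the mass above $T^{-1/2}$ is $o(1)$ on $I_l$. On average over $I_l$, at least half of the mass thus lies in $(y,T^{-1/2})$. Since $\beta+l-1\geq0$, there is $c_2>0$ such that
\begin{equation}\label{eq:Alow}
A_{ll}\geq c_2\,z_l^{\vartheta+l}\sigma_l^{1-\vartheta}\Lambda=c_2\varepsilon_l\Lambda\qquad\text{if }r_l=1.
\end{equation}

\textbf{Step 4: separating the sizes.} The numbers $p_1,\dots,p_n$ are positive and distinct, because $\lambda\neq1$. Hence the matrix $V=(p_i^l)_{1\leq i,l\leq n}$ is invertible. Define
\[
(\Theta_l(r))_{1\leq l\leq n}=V^{-1}\Bigl(\frac{\log G(T,a_i)+Ta_i^\lambda}{\kappa(a_i)\Lambda}\Bigr)_{1\leq i\leq n}.
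\]
Theorem~\ref{thm:tail}, \eqref{eq:series} and Step~2 give
\[
|\Theta_l(r)-A_{ll}/\Lambda|\leq C\zeta\varepsilon_l+o(1).
\]
We have $A_{ll}=0$ if $r_l=0$. Choosing $\zeta$ small and then $T$ large, we deduce from \eqref{eq:Alow} that
\begin{equation}\label{eq:faces}
\Theta_l\leq\tfrac13c_2\varepsilon_l\ \text{ if }r_l=0,\qquad\Theta_l\geq\tfrac23c_2\varepsilon_l\ \text{ if }r_l=1.
\end{equation}

\textbf{Step 5: the total number.} Let $\Theta_0(r)=-T^{-1/\lambda}M_0(T)$. If $r_0=0$, then $u_r=0$ on $(T/2,T)$. By Lemma~\ref{lem:k}(ii), at least half of the mass at time $T$ lies below $CT^{-1/\lambda}$. Hence $\Theta_0\leq-c_3$ for some $c_3>0$.

Now let $r_0=1$ and $y=T^{-q'}$. Lemma~\ref{lem:lower} gives $\int_{2\zeta T}^T\rho(t,y)^2dt\leq CT^{1-(q'-q)d}=o(T)$. By H\"older's inequality,
\[
M_\lambda(t)\leq M_0(t)^{1-\lambda}\rho(t,y)^\lambda+y^{\lambda-1}\leq CT^{1/\lambda-1}\rho(t,y)^\lambda+o(T^{1/\lambda-1}).
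\]
It follows that $\int_{2\zeta T}^TM_\lambda\,dt=o(T^{1/\lambda})$. By \eqref{eq:M0},
\[
M_0(T)\leq M_0(2\zeta T)+o(T^{1/\lambda})\leq\bigl(C\zeta^{1/\lambda}+o(1)\bigr)T^{1/\lambda}.
\]
For small $\zeta$ and large $T$, we thus have $\Theta_0\geq-c_3/2$ on the face $r_0=1$.

\textbf{Step 6: conclusion.} Fix such a $\zeta$. For every large $T$, the Poincar\'e--Miranda theorem shows that the image of $(\Theta_0,\dots,\Theta_n)$ has interior points. So does the image of $r\mapsto H_T(u_r)$. This map is smooth on a neighbourhood of the cube, by Proposition~\ref{prop:wp}(iv). By Sard's theorem its differential is invertible at some $r\in[0,1]^{n+1}$, and then $u_r$ is regular.

Theorem~\ref{thm:tail} also holds for $k$. The same proof with $k$ in place of $G$ gives a control that is regular for $1,e_{a_1},\dots,e_{a_n}$, and hence for $e_{a_1},\dots,e_{a_n}$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and \ref{thm:all}}\label{sec:cont}

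\begin{lemma}\label{lem:dense}
Fix $T>0$ and finitely many observables in $X^*$. If some nonnegative control $u^\sharp\in L^\infty(0,T)$ is regular for them, then the conclusions of Theorem~\ref{thm:main} hold for these observables at time $T$.
\end{lemma}

\begin{proof}
Let $\Phi(u)\in\R^M$ be the vector of observables at time $T$. Choose $v_1,\dots,v_M\in L^\infty(0,T)$ such that
\[
J(u)=\det\bigl(D\Phi(u)v_1,\dots,D\Phi(u)v_M\bigr)
\]
is nonzero at $u^\sharp$. Let $u$ be an interior point of $\U$. The segment from $u$ to $u^\sharp$ consists of nonnegative controls. Thus $s\mapsto J((1-s)u+su^\sharp)$ is analytic on $[0,1]$ and nonzero at $s=1$. It is therefore nonzero for all small $s>0$, and for such $s$ the control is still interior to $\U$. Interior points are dense in $\U$ and regularity is an open condition. Hence the regular interior points form an open and dense set.

Let $u$ now be a regular interior point, and choose the $v_j$ anew so that $J(u)\neq0$. By the inverse function theorem there is a closed ball $\mathcal O\subset\R^M$, centred at zero, such that $u_z=u+\sum_jz_jv_j$ belongs to $\U$ for $z\in\mathcal O$ and $z\mapsto\Phi(u_z)$ is a diffeomorphism of $\mathcal O$ onto a neighbourhood of $\Phi(u)$. This proves (i).

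For (ii), divide $(0,T)$ into $l$ equal intervals. On each of them let $u_z^l$ equal first $u_{\max}$ and then $u_{\min}$, with the same mean as $u_z$. By Proposition~\ref{prop:wp}(iii), the map $z\mapsto\Phi(u_z^l)$ is continuous. If $z_l\to z$, then $u^l_{z_l}\to u_z$ weakly-$*$. Hence $\Phi(u^l_z)\to\Phi(u_z)$ uniformly on $\mathcal O$. By the stability of the Brouwer degree, the image of $z\mapsto\Phi(u_z^l)$ contains a fixed ball around $\Phi(u)$ when $l$ is large. Each $u_z^l$ switches at most $2l$ times.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:large}, there is $T_1$ such that a nonnegative regular control exists for every horizon $T\geq T_1$. We now argue as in \cite{AKSS}. Put $\widehat H(T,v)=H_T(v(\cdot/T))$. There are $v^\sharp\geq0$ and $v_0,\dots,v_n$ in $L^\infty(0,1)$ such that the function
\[
T\longmapsto\det\bigl(\partial_v\widehat H(T,v^\sharp)v_0,\dots,\partial_v\widehat H(T,v^\sharp)v_n\bigr)
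\]
is nonzero at $T_1$. It is analytic on $(0,\infty)$ by Proposition~\ref{prop:wp}(iv). Let $\mathcal Z$ be the set of its zeros in $(0,T_1)$. This set can accumulate only at zero, and it does not depend on the control bounds. For every $T\notin\mathcal Z$ there is a nonnegative regular control, so Lemma~\ref{lem:dense} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Fix $T>0$. The preceding argument, applied to $e_{a_1},\dots,e_{a_n}$, gives a horizon $T'<T$ and a nonnegative control on $(0,T')$ that is regular for these observables. Extend this control and its variations by zero to $(0,T)$. For all such extensions,
\[
k(T,a_i)=e^{-(T-T')a_i^\lambda}k(T',a_i).
\]
The extended control is therefore regular at time $T$, and Lemma~\ref{lem:dense} applies.

For every $n$, we have found a bounded linear map $X\to\R^n$ under which the image of $\mathcal R_T$ has interior points. Lipschitz maps do not increase Hausdorff dimension, so the dimension of $\mathcal R_T$ is infinite. Finally, $\U$ is weakly-$*$ sequentially compact, so $\mathcal R_T$ is compact by Proposition~\ref{prop:wp}(iii).
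\end{proof}

\begin{remark}
There are countably many partitions with rational edges. By Baire's theorem, for every $T$ outside a countable set, a residual set of controls in $\U$ is regular for all of them at once. On the other hand, the compact set $\mathcal R_T$ cannot contain a relatively open set of distributions of unit mass. The restriction to finitely many observables at a time is thus unavoidable.
\end{remark}

\section{Conclusion and perspectives}

Under Assumptions~H, one actuator that treats all sizes alike gives local exact control of any finite histogram. This holds around an open and dense set of controls, for all horizons outside a set that is finite or a sequence tending to zero. The selectivity comes from the strict concavity of the break-up rate, which makes particles of different sizes respond differently to the same dust.

The following questions remain open.
\begin{enumerate}[label=(\alph*)]
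\item \textbf{Exceptional times.} We know of no example in which an exceptional horizon occurs. Theorem~\ref{thm:all} excludes such horizons for the observables $e_a$, but not for histograms.
\item \textbf{A prescribed reference control.} Regular controls exist arbitrarily close to any admissible control. We have not shown that a particular one, such as $u\equiv1$, is regular.
\item \textbf{The cost of resolution.} Analytic continuation gives no useful lower bound on the radius $\delta$ in Theorem~\ref{thm:main}. We expect it to decrease rapidly with the number of windows, and its rate of decay would determine how many can be adjusted in practice.
\item \textbf{Other coefficients.} The Brownian kernel, general daughter distributions and the range $\lambda>1$ are not covered by our proof.
\end{enumerate}

\end{document}
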